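\documentclass[pre,amsmath,amssymb,onecolumn]{revtex4-1}

\newcommand{\ab}{{\alpha\beta}}
\newcommand{\lr}[1]{\langle{#1}\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bes}{\mathcal{J}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Minimal number of inputs for the Gaussian theory of sparse, weakly modulated rotator networks and its dependence on the ratio of excitatory to inhibitory units}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The asynchronous state of a balanced network of excitatory and inhibitory rotators has been described by Ranft and Lindner with a single differential equation, in which the frequencies generated by the random wiring are treated as Gaussian. We determine how many inputs per unit this description needs. We consider their network with one bare frequency per population and coupling function $1+a\cos\theta$. We first let the network size diverge at a fixed mean number $K$ of excitatory inputs, and then take $a\to0$ and $K\to\infty$. We prove that the theory gives the correct single-unit correlation functions, over any fixed number of decay times and uniformly over a bounded open set of bare frequencies, if and only if $K/K_*\to\infty$. The explicit threshold $K_*$ depends on how well the ratio $g$ of the population sizes is approximated by fractions. It is never below $a^{-2}/4$, and it takes its largest value, $a^{-4}$, at integer ratios such as the standard $g=4$. For irrational $g$ with irrationality exponent $\mu$, its upper growth exponent is $4(1-1/\mu)$. For rational $g$ we also find what replaces the theory. If $a^{-2}\ll K\ll a^{-4}$, both populations receive equally strong input, and a nonresonance condition holds, correlations decay as a hyperbolic secant instead of the predicted exponential.
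\end{abstract}

\maketitle

\section{Introduction}

Large random networks of excitatory and inhibitory units often operate in an \emph{asynchronous state}, in which each unit is driven by a sum of many weak and nearly independent inputs \cite{VanSom96}. Dynamical mean-field theory replaces this sum by a Gaussian process with self-consistent statistics \cite{SomCri88}. To use such a theory, one has to know how many inputs count as many. The question is most delicate when the units are good oscillators, because the theory must then remain accurate over a long correlation time.

Rotator networks are a natural place to ask it. Van Meegen and Lindner reduced their self-consistency problem to an ordinary differential equation \cite{VanLin18}. Ranft and Lindner extended the reduction to several populations and showed that a balanced excitatory-inhibitory (E-I) network again requires only one equation \cite{RanLin23}. They found good agreement with simulations of networks of moderate size. Their E-I example has a special feature. All units of a population have the same bare frequency, and the entire spread of the effective frequencies comes from the random numbers of excitatory and inhibitory inputs. This spread is described by a Gaussian distribution.

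The accuracy of theories of this type has been approached in three ways. First, simulations and formal calculations have shown non-Gaussian effects of common input \cite{RanLin22} and provided finite-size corrections for the disordered Kuramoto model \cite{KatRan24}. Secondly, there are rigorous limit theorems for densely coupled disordered systems on a fixed time interval, going back to Ben Arous and Guionnet \cite{BenGui95}. Thirdly, a large sparse directed network is locally a tree, so that the inputs to a unit are independent. This observation of Derrida, Gardner and Zippelius \cite{DerGar87} underlies the path-probability equations of Metz \cite{Met25} and has a general rigorous counterpart \cite{LacRam23}. To our knowledge, none of these approaches has been used to determine how the number of inputs must grow with the correlation time.

Here we answer this question for the E-I network of Ref.~\cite{RanLin23} in the sparse limit, with coupling function $1+a\cos\theta$ and small modulation depth $a$. Correlations then decay on the time scale $a^{-2}$. Let $K\to\infty$ be the mean number of excitatory inputs and $g$ the ratio of excitatory to inhibitory units. We prove that the theory is correct on this time scale, uniformly over a bounded open set of bare frequencies, exactly when $K$ is much larger than
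\begin{equation}
\label{eq:Kstar}
K_*(a,g)=\Big[\min_{q=1,2,\ldots}\big(a^2q+\|qg\|\big)\Big]^{-2},
\end{equation}
where $\|x\|$ is the distance from $x$ to the nearest integer. For $g=4$, the value used in Ref.~\cite{RanLin23}, this is $a^{-4}$. For $g=2+\sqrt5\approx4.24$ it is only of order $a^{-2}$.

The reason is that input numbers are integers. The effective frequencies form a discrete set, and a population that has dephased can rephase later. Such an \emph{echo} feeds back into the network noise. The rephasing itself is the analogue of the revivals caused by Poissonian photon numbers in quantum optics \cite{EbeNar80}. A related competition between exact and approximate resonances is known from wave kinetic theory on rational and generic tori \cite{FaoGer16,DenHan21}.

In Sec.~\ref{sec:general} we define the model and derive an equation for the true phase variance, with controlled errors. In Sec.~\ref{sec:application} we calculate the echoes, prove the criterion (Theorem~\ref{th:criterion}), and obtain the correlation functions for rational $g$ in two regimes in which the Gaussian theory fails (Theorem~\ref{th:rational}). Section~\ref{sec:summary} discusses the scope of these results.

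\section{General theory for a finite number of inputs}
\label{sec:general}

The network consists of $N_E$ excitatory and $N_I$ inhibitory rotators. Each ordered pair of distinct units is connected independently with probability $p$. Unit $m$ of population $\alpha\in\{E,I\}$ obeys
\begin{equation}
\label{eq:model}
\dot\theta_m=\Omega_\alpha+\sum_{\beta}\ \sum_{n\in\beta,\ n\to m} j_\ab\,(1+a\cos\theta_n).
\end{equation}
By the sparse limit $N\to\infty$ we mean $N_E\to\infty$ with $pN_E=K$ and $N_E/N_I\to g$. The mean input numbers and the balanced weights are
\begin{equation}
K_E=K,\qquad K_I=\frac Kg,\qquad j_{\alpha E}=\frac{J_\alpha}{\sqrt K},\qquad j_{\alpha I}=-\frac{gJ_\alpha}{\sqrt K},
\end{equation}
with fixed $J_E,J_I>0$ (called $J_{EE},J_{IE}$ in Ref.~\cite{RanLin23}). We set $b_E=1/2$ and $b_I=g/2$, so that $K_\beta j_\ab^2=2b_\beta J_\alpha^2$. A unit with $k_E$ excitatory and $k_I$ inhibitory inputs has the effective frequency
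\begin{equation}
\label{eq:omega}
\omega_m=\Omega_\alpha+\frac{J_\alpha}{\sqrt K}\,(k_E-gk_I).
\end{equation}

The initial phases are independent and uniform. This distribution is stationary, because $\dot\theta_m$ does not depend on $\theta_m$ and the flow therefore preserves volume. Angular brackets denote the average over initial phases in a given network, and $\E$ denotes the average over networks. With $y_m(\tau)=\theta_m(\tau)-\theta_m(0)-\omega_m\tau$, the correlation function of a single rotator is
\begin{equation}
\lr{e^{i[\theta_m(t+\tau)-\theta_m(t)]}}=e^{i\omega_m\tau}c_m(\tau),\qquad c_m(\tau)=\lr{e^{iy_m(\tau)}}.
\end{equation}

By the \emph{Gaussian theory} we mean Eqs.~(19), (28), (30) and (31) of Ref.~\cite{RanLin23} with Gaussian effective frequencies. It predicts $c_m=e^{-J_\alpha^2\lambda_G}$, where $\lambda_G(0)=\dot\lambda_G(0)=0$ and
\begin{equation}
\label{eq:gauss}
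\ddot\lambda_G=a^2\sum_\beta b_\beta\cos(\Omega_\beta\tau)\,e^{-\sigma_\beta^2\tau^2/2}\,e^{-J_\beta^2\lambda_G},\qquad \sigma_\beta^2=(1+g)J_\beta^2 .
\end{equation}
We measure its error by
\begin{equation}
\label{eq:error}
\Delta(S)=\max_\alpha\ \sup_{0\le\tau\le S/a^2}\ \lim_{N\to\infty}\E\,\big|c_m(\tau)-e^{-J_\alpha^2\lambda_G(\tau)}\big|^2\qquad(m\in\alpha).
\end{equation}

All further limits are taken along sequences with $a\to0$ and $K\to\infty$. The parameters $\Omega_\beta$ and $g$ may vary along a sequence. In the derivations we assume that they converge, $g$ to a positive value, and limiting formulas refer to their limits. We say that the theory \emph{holds} along the sequence if $\Delta(S)\to0$ for every $S$. The letter $C$ denotes positive constants that do not change along the sequence.

For small $a$, the prediction is an exponential decay. As long as $\lambda_G\ge-1$, Eq.~\eqref{eq:gauss} gives $|\dot\lambda_G|\le Ca^2$ and hence $|e^{-J_\beta^2\lambda_G}-1|\le Ca^2\tau$. Inserting this bound and integrating twice, we obtain
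\begin{equation}
\label{eq:D}
\lambda_G(\tau)=Da^2\tau+O(a^2+a^4\tau),\qquad D=\sum_\beta b_\beta w_\beta,\qquad w_\beta=\sqrt{\frac\pi2}\,\frac{e^{-\Omega_\beta^2/2\sigma_\beta^2}}{\sigma_\beta}.
\end{equation}
For small $a$, the value $-1$ is therefore never reached on $[0,S/a^2]$, and Eq.~\eqref{eq:D} is valid on the whole interval.

We now turn to the actual dynamics. Follow the inputs of unit $m$ backwards for $R$ steps. For $N\to\infty$, this neighborhood converges in total variation to the first $R$ generations of a tree in which each unit has independent Poisson numbers of inputs with means $K_E$ and $K_I$. Suppose that two networks share such a neighborhood and its initial phases. Iterating Eq.~\eqref{eq:model} $R$ times shows that their phases $\theta_m(\tau)$ differ by at most
\begin{equation}
2M_R\,\frac{(a\tau\max|j_\ab|)^R}{R!},
\end{equation}
where $M_R$ is the size of generation $R$. Since $\E M_R=(K_E+K_I)^R$, the means of these bounds are summable over $R$. The dynamics of the truncated trees thus converge to a stationary dynamics on the infinite tree, and the limit $N\to\infty$ in Eq.~\eqref{eq:error} can be evaluated there. We work on this tree from now on.

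An input $n\in\beta$ contributes $aj_\ab\re[e^{i\theta_n(0)}Z_n(\tau)]$ to $y_m(\tau)$, where
\begin{equation}
Z_n(\tau)=\int_0^\tau dt\,e^{i\omega_nt+iy_n(t)} .
\end{equation}
On the tree, $Z_n$ does not depend on $\theta_n(0)$, and different inputs depend on disjoint sets of initial phases. Writing $\Bes(x)=\frac1{2\pi}\int_0^{2\pi}d\varphi\,e^{ix\cos\varphi}$ for the Bessel function of order zero, we find
\begin{equation}
\label{eq:product}
c_m=\prod_{n\to m}\chi_n,\qquad \chi_n=\big\langle\Bes(aj_\ab|Z_n|)\big\rangle\in[-1,1].
\end{equation}
Under $\E$ the factors are independent of each other and of the input numbers of $m$. With $n$ an input from population $\beta$, we define the nonnegative functions
\begin{equation}
L_\ab=K_\beta\,\E(1-\chi_n),\qquad L_\alpha=\sum_\beta L_\ab,\qquad V_\alpha=\sum_\beta K_\beta\,\E(1-\chi_n)^2 .
\end{equation}
The generating function of the Poisson distribution gives $\E c_m=e^{-L_\alpha}$ and $\E c_m^2=e^{-2L_\alpha+V_\alpha}$. For any real number $x$, therefore,
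\begin{equation}
\label{eq:biasvar}
\E(c_m-x)^2=(e^{-L_\alpha}-x)^2+e^{-2L_\alpha}(e^{V_\alpha}-1).
\end{equation}

The frequency $\omega_m$ and the envelope $c_m$ are not independent, because both depend on the input numbers. The same generating function takes this into account exactly. For $n\in\beta$,
\begin{subequations}
\begin{align}
\label{eq:G}
G_\beta(t)&\equiv\E\big[e^{i\omega_nt}c_n(t)\big]=\Phi_\beta(t)\exp\Big[-\sum_\gamma e^{ij_{\beta\gamma}t}L_{\beta\gamma}(t)\Big],\\
\label{eq:Phi}
\Phi_\beta(t)&\equiv\E\, e^{i\omega_nt}=\exp\Big[i\Omega_\beta t+\sum_\gamma K_\gamma(e^{ij_{\beta\gamma}t}-1)\Big].
\end{align}
\end{subequations}
The true counterpart of $\lambda_G$ is defined by the phase variance, $\E\lr{y_m^2}=2J_\alpha^2\lambda$. Let $Z_\beta$ stand for $Z_n$ with $n\in\beta$. Then
\begin{equation}
\label{eq:lambda}
\lambda(\tau)=\frac{a^2}2\sum_\beta b_\beta\,\E\lr{|Z_\beta(\tau)|^2}=a^2\sum_\beta b_\beta\int_0^\tau dt\,(\tau-t)\re G_\beta(t),
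\end{equation}
where the second equality uses stationarity.

To close these exact relations, we regard $\lambda$, $L_\alpha$ and $V_\alpha$ as functions of the slow time $s=a^2\tau$ and denote $d/ds$ by a prime. The function $h(x)=\Bes(x)-1+x^2/4$ satisfies $0\le h\le x^4/64$ and $|dh/dx|\le|x|^3/16$, and
\begin{equation}
J_\alpha^2\lambda-L_\alpha=\sum_\beta K_\beta\,\E\lr{h(aj_\ab|Z_\beta|)} .
\end{equation}
We use $|Z_\beta|\le\tau$ and $|\dot Z_\beta|=1$ to bound all but two powers of $|Z_\beta|$. For $V_\alpha$ we use $1-\chi_n\le(aj_\ab\tau)^2/4$ and $L_\alpha\le J_\alpha^2\lambda$. This yields
\begin{equation}
\label{eq:closure}
0\le J_\alpha^2\lambda-L_\alpha\le\frac{Cs^2\lambda}{Ka^2},\qquad |J_\alpha^2\lambda'-L_\alpha'|\le\frac{Cs\lambda}{Ka^2},\qquad V_\alpha\le\frac{Cs^2\lambda}{Ka^2}.
\end{equation}

For the rest of this section we assume that $Ka^2\to\infty$ and that the functions
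\begin{equation}
W_\beta(s)=\int_0^{s/a^2}dt\,\re\Phi_\beta(t)
\end{equation}
are bounded on each interval $[0,S]$, uniformly along the sequence. Fix $S$ and a number $M$, and consider the largest interval $[0,s_1]\subset[0,S]$ on which $\lambda\le M$. With $\delta(t)=\max_\gamma|1-e^{ij_{\beta\gamma}t}|$, Eq.~\eqref{eq:Phi} gives $|\Phi_\beta|\le e^{-K\delta^2/C}$. By Eq.~\eqref{eq:G}, with constants that may depend on $M$,
\begin{equation}
|G_\beta-\Phi_\beta e^{-L_\beta}|\le C\delta\,e^{-K\delta^2/C}\le\frac{C}{\sqrt K}\exp\Big(-\frac KC\,\big|1-e^{iJ_\beta t/\sqrt K}\big|^2\Big).
\end{equation}
The last exponential has period $2\pi\sqrt K/J_\beta$ and a bounded integral over one period. The integral of the right-hand side up to $t=S/a^2$ is thus at most $C[K^{-1/2}+S/(Ka^2)]$, which tends to zero. Differentiating Eq.~\eqref{eq:lambda} and integrating by parts, we get
\begin{equation}
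\lambda'(s)=\sum_\beta b_\beta\Big[W_\beta e^{-L_\beta}+\int_0^s d\tilde s\;W_\beta e^{-L_\beta}L_\beta'\Big]+o(1)
\end{equation}
uniformly on $[0,s_1]$.

Because $L_\beta\ge0$, this equation and Eq.~\eqref{eq:closure} imply $|\lambda'(s)|\le C_1+C_1\int_0^s|\lambda'|$ sufficiently far along the sequence, with $C_1$ independent of $M$. Gronwall's inequality gives $|\lambda'|\le C_1e^{C_1S}$. If we choose $M>SC_1e^{C_1S}$, then $\lambda$ never reaches $M$, so that $s_1=S$. We can now replace $L_\beta$ by $J_\beta^2\lambda$ everywhere. Uniformly on $[0,S]$, the derivative $\lambda'$ is bounded and
\begin{subequations}
\label{eq:key}
\begin{gather}
\label{eq:key_a}
\lambda'(s)=\sum_\beta b_\beta\Big[W_\beta e^{-J_\beta^2\lambda}+J_\beta^2\int_0^s d\tilde s\;W_\beta e^{-J_\beta^2\lambda}\lambda'\Big]+o(1),\\
\label{eq:key_b}
\E\big[c_m(s/a^2)-e^{-J_\alpha^2\lambda(s)}\big]^2\to0 .
\end{gather}
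\end{subequations}
These relations are our main tool. Without the error term, Eq.~\eqref{eq:key_a} is the integrated form of Eq.~\eqref{eq:gauss}, with the exact characteristic function \eqref{eq:Phi} in place of the Gaussian one. Under the two assumptions made above, the structure of the equation of Ranft and Lindner is thus correct. What remains to be examined is the behavior of $\Phi_\beta$ at long times.

\section{Application to rational and irrational ratios of the population sizes}
\label{sec:application}

\subsection{Echoes resulting from integer input numbers}
\label{sec:echoes}

For $q=0,1,2,\ldots$, let $r_q$ be an integer nearest to $qg$, and define
\begin{equation}
u_q=a^2\sqrt K\,q,\qquad v_q=\sqrt K\,(qg-r_q),\qquad \rho=\min_{q\ge1}(u_q+|v_q|)=\sqrt{K/K_*}.
\end{equation}
For $a\le1$, Dirichlet's approximation theorem provides a $q\in[1,1/a]$ with $\|qg\|\le a$. Consequently
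\begin{equation}
\label{eq:range}
\tfrac14a^{-2}\le K_*\le a^{-4}.
\end{equation}

We divide the time axis into cells. Cell $q$ consists of the times $t=(2\pi q\sqrt K+z)/J_\beta$ with $|z|\le\pi\sqrt K$. In this cell,
\begin{equation}
\label{eq:cell}
\Phi_\beta(t)=\exp\Big[i\Omega_\beta t+K\big(e^{iz/\sqrt K}-1\big)+\frac Kg\big(e^{-i(2\pi v_q+gz)/\sqrt K}-1\big)\Big].
\end{equation}
Let $d$ be the distance of $(2\pi v_q+gz)/\sqrt K$ from $2\pi\mathbb Z$. The real part of the exponent is at most $-(z^2+Kd^2)/C$. Since $r_q$ is a nearest integer, we also have $2\pi|v_q|\le\sqrt Kd+g|z|$. Hence
\begin{equation}
\label{eq:dominate}
|\Phi_\beta(t)|\le e^{-(z^2+v_q^2)/C}\qquad\text{in cell }q .
\end{equation}
For bounded $z$ and $v_q$, we expand the exponent in Eq.~\eqref{eq:cell} to second order and complete the square. It becomes
\begin{equation}
i\Omega_\beta t-\frac{2\pi i\sqrt Kv_q}{g}-\frac{1+g}2\Big(z+\frac{2\pi v_q}{1+g}\Big)^2-\kappa v_q^2+O(K^{-1/2}),\qquad\kappa=\frac{2\pi^2}{g(1+g)} .
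\end{equation}
Dominated convergence now gives, uniformly for bounded $v_q$,
\begin{subequations}
\label{eq:echo}
\begin{align}
\int_{\text{cell }q}dt\,\re\Phi_\beta(t)&=2w_\beta\,e^{-\kappa v_q^2}\cos\vartheta_\beta(q)+o(1),\\
\label{eq:phase}
\vartheta_\beta(q)&=\frac{2\pi\Omega_\beta}{J_\beta}\Big(q\sqrt K-\frac{v_q}{1+g}\Big)-\frac{2\pi\sqrt Kv_q}g .
\end{align}
\end{subequations}
The positive half of cell $0$ contributes $w_\beta+o(1)$ to $W_\beta$. This is the only contribution in the Gaussian theory. Every further cell with bounded $v_q$ contains an echo, located at the slow time $2\pi u_q/J_\beta$.

Only cells with $u_q\le J_\beta S/\pi$ meet the interval $[0,S/a^2]$. By the definition of $\rho$, the points $(u_q,v_q)$ have mutual $\ell^1$ distances of at least $\rho$. If $\rho$ is bounded away from zero, each box $[0,J_\beta S/\pi]\times[v,v+1]$ therefore contains a bounded number of them. Equation~\eqref{eq:dominate} then has two consequences. The functions $W_\beta$ are uniformly bounded on $[0,S]$. Moreover, the total contribution of the cells with $|v_q|>v$ tends to zero as $v\to\infty$, uniformly along the sequence.

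\subsection{Comparison to the Gaussian theory}

Every sequence has a subsequence that falls into one of the following three cases.

\subsubsection{Many inputs}

Let $\rho\to\infty$. Then $Ka^2\to\infty$ by Eq.~\eqref{eq:range}, and Eqs.~\eqref{eq:key} apply. Every cell $q\ge1$ with bounded $u_q$ has $|v_q|\to\infty$, so that $W_\beta(s)\to w_\beta$ for all $s>0$. For constant $W_\beta=w_\beta$, the bracket in Eq.~\eqref{eq:key_a} equals $w_\beta$. Bounded convergence gives $\lambda(s)\to Ds$ uniformly on $[0,S]$. By Eqs.~\eqref{eq:D} and \eqref{eq:key_b}, the theory holds.

\subsubsection{Input numbers at the threshold}
\label{sec:threshold}

Let $\rho$ have a finite positive limit, and let $Ka^2\to\infty$. Equations~\eqref{eq:key} apply again. Let $q$ be a minimizer in the definition of $\rho$. Along a subsequence, $(u_q,v_q)\to(u,v)\ne(0,0)$ and $\vartheta_\beta(q)\to\vartheta_\beta$ modulo $2\pi$.

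The determinant of $(u_q,v_q)$ and any other point $(u_{q'},v_{q'})$ is an integer multiple of $Ka^2$. If the second point stays bounded, this determinant eventually vanishes. By minimality, $q$ and $r_q$ are coprime, so that $(q',r_{q'})=l\,(q,r_q)$ with an integer $l$. The phase \eqref{eq:phase} is then also multiplied by $l$. With $s_{\beta l}=2\pi lu/J_\beta$, Eqs.~\eqref{eq:echo} yield
\begin{equation}
W_\beta(s)\to w_\beta\Big[1+2\sum_{l\ge1:\ s_{\beta l}<s}e^{-\kappa l^2v^2}\cos l\vartheta_\beta\Big]
\end{equation}
for all $s>0$ other than the $s_{\beta l}$. The sum is finite if $u>0$, and it converges if $u=0$ because then $v\neq0$.

Since $\lambda'$ is bounded, along a further subsequence $\lambda$ converges uniformly to a function $\lambda_\infty$ and $\lambda'$ converges weakly. As $W_\beta$ converges boundedly almost everywhere, we may pass to the limit in Eq.~\eqref{eq:key_a}. Undoing the integration by parts gives
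\begin{equation}
\label{eq:kicks}
\lambda_\infty'(s)=D+2\sum_\beta b_\beta w_\beta\sum_{l\ge1:\ s_{\beta l}<s}e^{-\kappa l^2v^2}\cos(l\vartheta_\beta)\,e^{-J_\beta^2\lambda_\infty(s_{\beta l})},\qquad\lambda_\infty(0)=0 .
\end{equation}
This recursion determines a unique piecewise linear function, so the last passage to a subsequence was unnecessary.

The phase $\vartheta_\beta(q)$ is an affine function of $\Omega_\beta$ whose slope diverges. Any prescribed pair of bare frequencies is therefore the limit of pairs for which both phases are multiples of $2\pi$. For this choice all terms in Eq.~\eqref{eq:kicks} are positive, and $\lambda_\infty(s)>Ds$ after the first echo. The theory fails.

\subsubsection{Few inputs}

Finally, let either $Ka^2$ be bounded, or let $Ka^2\to\infty$ and $\rho\to0$. We again approach a prescribed pair $(\Omega_E^0,\Omega_I^0)$. Put $k_I^0=\lfloor K/g\rfloor$, let $k_E^0$ be an integer nearest to $gk_I^0-\Omega_E^0\sqrt K/J_E$, and choose
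\begin{equation}
\Omega_E=-\frac{J_E}{\sqrt K}(k_E^0-gk_I^0)\to\Omega_E^0,\qquad\Omega_I=\Omega_I^0 .
\end{equation}
With $q$ a minimizer as before, call an excitatory unit \emph{slow} if its input numbers are
\begin{equation}
(k_E,k_I)=(k_E^0+lr_q,\ k_I^0+lq)\quad\text{for an integer }l\text{ with }0\le l\le Ka^2/\rho .
\end{equation}
By Eq.~\eqref{eq:omega}, a slow unit has $|\omega_n|=J_El|v_q|/K\le J_Ea^2$. Furthermore $lq\le\sqrt Ku_q/\rho\le\sqrt K$, so these pairs lie within $C\sqrt K$ of the mean $(K_E,K_I)$. By Stirling's formula each has probability at least $1/(CK)$. The probability $P_0$ that an excitatory unit is slow thus obeys
\begin{equation}
\label{eq:P0}
P_0\ge\frac1C\max\Big(\frac1K,\frac{a^2}\rho\Big).
\end{equation}

Suppose that the theory holds. By Eqs.~\eqref{eq:D} and \eqref{eq:biasvar},
\begin{equation}
\label{eq:assume}
L_E\to J_E^2Ds\quad\text{and}\quad V_E\to0\qquad\text{uniformly for }0\le s\le1 .
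\end{equation}
We apply the inequality $1-\prod\chi\le\sum(1-\chi)$ to Eq.~\eqref{eq:product}. For a slow unit $n$ and large $K$, it gives
\begin{equation}
1-\E[c_n\,|\,k_E,k_I]\le\sum_\gamma\frac{k_\gamma}{K_\gamma}L_{E\gamma}\le2L_E .
\end{equation}
Hence there is a fixed $s_0\in(0,1]$ such that eventually $\cos(\omega_nt)\,\E[c_n(t)|k_E,k_I]\ge1/2$ for all slow units and all $t\le s_0/a^2$. The time integral of the left-hand side is the conditional mean of $\re Z_n$. By the Cauchy-Schwarz inequality,
\begin{equation}
\label{eq:slow}
\E\big[\lr{|Z_n(\tau)|^2}\,\big|\,n\text{ slow}\big]\ge\tau^2/4\qquad\text{for }\tau\le s_0/a^2 .
\end{equation}

If $Ka^2\to\infty$ and $\rho\to0$, Eqs.~\eqref{eq:lambda}, \eqref{eq:P0} and \eqref{eq:slow} give $\lambda(s_0)\ge s_0^2/(C\rho)\to\infty$. By the first bound in Eq.~\eqref{eq:closure}, $L_E(s_0)$ diverges as well, which contradicts Eq.~\eqref{eq:assume}.

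If $Ka^2$ is bounded, we take $\tau=\eta\sqrt K/(aJ_E)$ with a fixed $\eta\in(0,1]$ so small that $\tau\le s_0/a^2$. Then $aj_{EE}|Z_n|\le\eta$. Since $1-\Bes(x)\ge x^2/5$ on $[0,1]$, Eq.~\eqref{eq:slow} gives $\E[1-\chi_n\,|\,n\text{ slow}]\ge\eta^2/20$. At this time lag, therefore,
\begin{equation}
V_E\ge KP_0\,(\eta^2/20)^2\ge1/C,
\end{equation}
which again contradicts Eq.~\eqref{eq:assume}. The theory fails in both situations.

\subsubsection{The resulting criterion}

The three cases combine to our first main result.

\begin{theorem}
\label{th:criterion}
Fix $J_E,J_I>0$ and a nonempty bounded open set $B\subset\mathbb R^2$. Consider the network \eqref{eq:model} in the sparse limit, along any sequence with $a\to0$, $K\to\infty$, and $g$ in a compact subset of $(0,\infty)$. Then
\[
\sup_{(\Omega_E,\Omega_I)\in B}\Delta(S)\to0\ \text{ for every }S\qquad\text{if and only if}\qquad\frac{K}{K_*(a,g)}\to\infty .
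\]
\end{theorem}

Indeed, suppose that $K/K_*\to\infty$ but the supremum does not tend to zero. We could then select a subsequence with convergent $g$ and $\Omega_\beta$ along which the theory fails, contrary to the first case. If instead $K/K_*$ does not diverge, a subsequence with convergent $g$ falls into the second or third case. There we found bare frequencies that converge to any prescribed point of $B$ and for which the theory fails.

The dependence on $g$ can be read off from Eq.~\eqref{eq:Kstar}. If $g=r/q$ in lowest terms, then $K_*=a^{-4}/q^2$ for small $a$. Integer ratios thus attain the upper bound in Eq.~\eqref{eq:range}. If $g$ is badly approximable, meaning that $\|qg\|\ge1/(Cq)$ for all $q$, then $K_*$ is of order $a^{-2}$. This includes all quadratic irrationals.

For a general fixed irrational $g$, the irrationality exponent $\mu$ is the supremum of all $\nu$ such that $\|qg\|\le q^{1-\nu}$ for infinitely many $q$. We claim that
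\begin{equation}
\label{eq:exponent}
\limsup_{a\to0}\frac{\ln K_*}{\ln(1/a)}=4\Big(1-\frac1\mu\Big).
\end{equation}
For $\nu>\mu$ we have $\|qg\|\ge q^{1-\nu}/C$ for all $q$. Distinguishing $q\ge a^{-2/\nu}$ from $q<a^{-2/\nu}$ shows that the minimum in Eq.~\eqref{eq:Kstar} is at least $a^{2-2/\nu}/C$. For $1<\nu<\mu$, take an arbitrarily large $q$ with $\|qg\|\le q^{1-\nu}$ and set $a^2=q^{-\nu}$. The minimum is then at most $2a^{2-2/\nu}$. Together with Eq.~\eqref{eq:range}, this proves the claim. Since $\mu=2$ for almost every $g$, and $\mu$ takes every value in $[2,\infty]$ \cite{Bug04}, the typical exponent is $2$ and every exponent between $2$ and $4$ occurs.

\subsection{Correlation functions for a rational ratio}

To prove necessity we adjusted the bare frequencies. For a rational ratio the theory also fails without such an adjustment, and the true correlation functions can be calculated. Fix $g=r/q$ in lowest terms, and fix $\Omega_E$ and $\Omega_I$. By Eq.~\eqref{eq:Phi} the echoes are now perfect:
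\begin{equation}
\label{eq:period}
\Phi_\beta(t+T_\beta)=e^{i\Omega_\beta T_\beta}\Phi_\beta(t),\qquad T_\beta=\frac{2\pi q\sqrt K}{J_\beta}.
\end{equation}
We consider sequences along which $\Omega_\beta T_\beta\to\vartheta_\beta$ modulo $2\pi$.

\subsubsection{A finite number of echoes per decay time}

Let $qa^2\sqrt K\to u\in(0,\infty)$. This is the situation of Sec.~\ref{sec:threshold} with $v=0$, and the limit is given by Eq.~\eqref{eq:kicks}.

This limit differs from $Ds$ for all values of the phases. If $J_E/J_I$ is irrational, the echo times of the two populations never coincide, and $\cos\vartheta_E$ and $\cos2\vartheta_E$ cannot both vanish. If $J_E/J_I$ is rational, there is a common echo time. By Dirichlet's theorem on simultaneous approximation, both cosines are positive at some multiple of this time. In either case $\lambda_\infty'$ has a nonzero jump.

\subsubsection{Many echoes per decay time}

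Let $Ka^2\to\infty$ and $Ka^4\to0$. We impose the nonresonance condition that the numbers
\begin{equation}
\label{eq:nonres}
J_\beta\,|\vartheta_\beta+2\pi l|,\qquad\beta\in\{E,I\},\ l\in\mathbb Z,\qquad\text{are pairwise distinct.}
\end{equation}
It excludes only a set of pairs $(\vartheta_E,\vartheta_I)$ of measure zero, and it implies $\vartheta_\beta\notin\pi\mathbb Z$.

We drop the index $\beta$ for a moment and write $\phi$ for the representative of $\Omega T$ modulo $2\pi$ that converges to $\vartheta$. Cells whose index is not a multiple of $q$ have $|v|\ge\sqrt K/q$. By Eqs.~\eqref{eq:dominate} and \eqref{eq:echo}, the real number $I=\int_{-T/2}^{T/2}dt\,\Phi(t)$ therefore tends to $2w$. Equation~\eqref{eq:period} and $\Phi(-t)=\Phi(t)^*$ give the exact identity
\begin{equation}
\int_0^{(k+1/2)T}dt\,\re\Phi(t)=\frac I2\sum_{|l|\le k}e^{il\phi}=\frac I2\,\frac{\sin[(k+\frac12)\phi]}{\sin(\phi/2)} .
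\end{equation}
By Eq.~\eqref{eq:dominate}, the integral of $|\Phi|$ over one period is bounded, and only $o(1)$ of it comes from times farther than $K^{1/4}$ from a multiple of $T$. Hence $W$ is uniformly bounded, and Eqs.~\eqref{eq:key} apply. Outside a vanishing fraction of the times $t=s/a^2$, $W$ differs by $o(1)$ from the step function
\begin{equation}
w\,\frac{\sin[(\lfloor t/T\rfloor+\frac12)\phi]}{\sin(\phi/2)}=2w\sum_{l\in\mathbb Z}\frac{\sin[(\phi+2\pi l)\,t/T]}{\phi+2\pi l}.
\end{equation}
The expansion follows from the Fourier series of $e^{i\phi(1/2-x)}$ on $0<x<1$. By Parseval's identity, its tail is small in mean square on $[0,S]$, uniformly along the sequence.

In slow time, the frequencies in this expansion are $J_\beta(\phi_\beta+2\pi l)/(2\pi qa^2\sqrt K)$. They diverge, and by Eq.~\eqref{eq:nonres} so do the sums and differences of any two different ones. Using $\sum_l(\vartheta+2\pi l)^{-2}=1/[4\sin^2(\vartheta/2)]$, we obtain the weak limits on $[0,S]$
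\begin{equation}
\label{eq:weak}
W_\beta\rightharpoonup0,\qquad b_\beta b_\gamma W_\beta W_\gamma\rightharpoonup\delta_{\beta\gamma}\Gamma_\beta^2,\qquad\Gamma_\beta=\frac{b_\beta w_\beta}{\sqrt2\,|\sin(\vartheta_\beta/2)|}.
\end{equation}

On average, the echoes thus cancel the entire diffusion term of the Gaussian theory. They act at second order instead, as a rapidly oscillating force does in Kapitza's averaging \cite{LanLif76}. To prove this, we denote the sum of the integral terms in Eq.~\eqref{eq:key_a} by $Q(s)$. That equation becomes
\begin{subequations}
\begin{align}
\lambda'&=Q+\sum_\gamma b_\gamma W_\gamma e^{-J_\gamma^2\lambda}+o(1),\\
Q'&=\sum_\beta b_\beta J_\beta^2W_\beta e^{-J_\beta^2\lambda}\Big(Q+\sum_\gamma b_\gamma W_\gamma e^{-J_\gamma^2\lambda}\Big)+o(1).
\end{align}
\end{subequations}
Both $\lambda$ and $Q$ start at zero and have bounded derivatives, so they converge uniformly along subsequences. We integrate the two equations over $s$ and insert Eq.~\eqref{eq:weak}. Every limit satisfies
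\begin{equation}
\label{eq:averaged}
\lambda_\infty''=\sum_\beta J_\beta^2\,\Gamma_\beta^2\,e^{-2J_\beta^2\lambda_\infty},\qquad\lambda_\infty(0)=\lambda_\infty'(0)=0 .
\end{equation}
The solution is unique, so the whole sequence converges. With Eq.~\eqref{eq:key_b}, we have proved our second main result.

\begin{theorem}
\label{th:rational}
Fix $J_E,J_I>0$, the bare frequencies, and $g=r/q>0$ in lowest terms. Consider the network \eqref{eq:model} in the sparse limit, with $a\to0$, $Ka^2\to\infty$, and $2\pi q\sqrt K\,\Omega_\beta/J_\beta\to\vartheta_\beta$ modulo $2\pi$. In each of the following cases, $c_m(s/a^2)\to e^{-J_\alpha^2\lambda_\infty(s)}$ in mean square, uniformly for bounded $s$, and the Gaussian theory fails.

(i) If $qa^2\sqrt K\to u\in(0,\infty)$, then $\lambda_\infty$ is the piecewise linear solution of Eq.~\eqref{eq:kicks} with $v=0$.

(ii) If $Ka^4\to0$ and condition \eqref{eq:nonres} holds, then $\lambda_\infty$ is the solution of Eq.~\eqref{eq:averaged}.
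\end{theorem}

For equally strong input to both populations, $J_E=J_I=J$, Eq.~\eqref{eq:averaged} is solved by $J^2\lambda_\infty=\ln\cosh(J^2\Gamma s)$ with $\Gamma=(\Gamma_E^2+\Gamma_I^2)^{1/2}$. In case (ii) we then have
\begin{equation}
c_m(s/a^2)\to\frac1{\cosh(J^2\Gamma s)},\qquad\text{whereas the Gaussian theory predicts }e^{-J^2Ds}.
\end{equation}
An equation of the same form describes a homogeneous network in which all frequencies vanish \cite{VanLin18}. Here it arises although the frequencies have a spread of order one.

For general $J_\beta$, Eq.~\eqref{eq:averaged} has the first integral $\lambda_\infty'^{\,2}=\sum_\beta\Gamma_\beta^2(1-e^{-2J_\beta^2\lambda_\infty})$. The phase variance starts quadratically, and the slope of $\lambda_\infty$ approaches $\Gamma$ instead of $D$. By Eq.~\eqref{eq:weak}, the ratio $\Gamma/D$ is at least $1/2$ and becomes arbitrarily large when one of the phases approaches zero. These phases are proportional to $\sqrt K$, so adding inputs can make the agreement with the Gaussian theory worse.

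\section{Summary \& outlook}
\label{sec:summary}

We have determined how many inputs the Gaussian theory of the balanced E-I rotator network needs in the sparse limit and for weak sinusoidal modulation. The condition $K\gg K_*$ is necessary and sufficient for the theory to describe single-unit correlations over any fixed number of decay times, uniformly over a bounded open set of bare frequencies. No ratio of the population sizes brings the threshold below the order of the decay time $a^{-2}$, and integer ratios raise it to the square of the decay time.

There is no conflict with the simulations of Ref.~\cite{RanLin23}. For a rough orientation only, we may insert the parameters of their Fig.~3 ($K=160$, $g=4$, $J=0.5$, $\Omega_E=1$, $\Omega_I=3$) into our asymptotic formulas. The first echo then arrives at $T\approx159$ with relative height $e^{-J^2Da^2T}\approx e^{-17a^2}$. This is negligible for $a=1$, but about $0.2$ for $a=0.3$.

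The echoes rely on identical bare frequencies and identical weights within each class of units and connections. A fixed Gaussian spread $\tilde\sigma_\beta>0$ of the bare frequencies multiplies $\Phi_\beta$ by $e^{-\tilde\sigma_\beta^2t^2/2}$ and removes them. Equations~\eqref{eq:key} then show that $Ka^2\to\infty$ suffices. A small change of the ratio has the same effect, since Eq.~\eqref{eq:Kstar} gives $K_*\le4a^{-2}$ for $g=4+a$.

Our proofs use the independence of the inputs on a tree. They do not cover a fixed connection probability, for which the effective frequencies are still discrete but shared input and short loops must be controlled as well. They also do not address lags much longer than the decay time, or the form of the correlations when $Ka^2$ stays bounded. Finally, it would be interesting to treat pulse-like coupling functions. Their $l$th harmonic enters through $\Phi_\beta(l\tau)$, so that its echoes arrive $l$ times earlier.

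\end{document}
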